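# Calibration design, Beer's law and the net analyte mixture: optimal linear prediction from spectra with white noise

Claude

*Autonomous unpublished manuscript*

Multivariate calibration predicts the concentration of an analyte with a regression vector learned from $n$ measured spectra. In this paper we determine which samples should be measured. We assume Beer's law with $d$ components, $p$ wavelengths and white Gaussian noise of known level. The pure spectra are unknown and the predictor is affine. Calibration mixtures may be chosen sequentially from a compact convex region, and future samples come from this region with known mean and covariance. We prove that, in the worst case over rotations of the spectra, no strategy has a mean squared error of prediction below the value $\Phi$ of an explicit convex program. For $n$ larger than a constant times $d^2$, we construct a strategy with error at most $(1+O((d^2/n)^{1/5}))\Phi$, uniformly in $p$, the noise level and the spectra. The order $d^2$ is necessary in general. As $n/d^2\to\infty$, this strategy spends almost all of its measurements on two mixtures. In contrast, if the concentration covariance is nonsingular and $p\to\infty$, every design fixed in advance loses a factor of at least $d$ on some spectra.

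## 1. INTRODUCTION

Multivariate calibration is a basic task of quantitative spectroscopy [1]. The spectra of a set of reference samples are recorded, and a method such as partial least squares (PLS) converts them into a regression vector. The resulting accuracy depends both on the regression method and on the samples that were measured.

Nadler and Coifman [2] studied PLS under the linear mixture model implied by Beer's law. They proved that it recovers the net analyte signal (NAS) from noise-free data, and the best linear predictor from infinitely many noisy samples. They also observed that without noise the choice of calibration samples is immaterial, provided that all components are represented. The optimal choice in the presence of noise was left open [2, Section 6.1].

Much is now known about the regression method. The error of PLS contains terms that grow with the ratio $p/n$ of wavelengths to samples [3]. It can be inconsistent unless $p/n\to0$ [4] or the signal grows with $p$ [5]. There are risk bounds for latent factor regression [6], minimax rates for noisy covariates [7], and asymptotically optimal spectral shrinkage estimators [8,9]. All of these results take the calibration samples as given.

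The choice of samples is usually guided by coverage of the sample space or by error propagation [10,11], and optimal designs have been derived for univariate calibration [12]. The closest general theory is that of locally optimal design [13] and its sequential, task-specific form [14]. It rests on a quadratic expansion of the loss around accurately estimated parameters. This does not cover $p\gtrsim n$, where the error in an estimated spectrum may be as large as the spectrum itself.

In this paper we solve the design problem for the model of Reference [2], to first order in $d^2/n$, where $d$ is the number of components. We assume white Gaussian noise of known level and affine predictors. Mixtures of known composition may be prepared anywhere in a convex region that contains the future samples, whose mean and covariance are known. There is no condition on $p/n$, or on the strength, overlap or rank of the spectra.

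Our results are the following. First, the smallest attainable error is the minimum of the population error plus a penalty, which is the cost of measuring the regression vector with the spectrometer. Theorem 1 shows that no strategy does better in the worst case over rotations of the spectra, for any $n$. Theorem 2 gives a single strategy that attains this value up to a factor tending to one as $n/d^2\to\infty$. Nearly all of its measurements are replicates of *two* mixtures. Theorem 3 shows that the order $d^2$ cannot be lowered in general.

Second, feedback is essential. For a nonsingular concentration covariance and $p\to\infty$, the best design fixed in advance loses a worst-case factor of exactly $d$ (Theorem 4). Feedback also helps when the interferents are unknown and only natural specimens can be measured and blended. For a fixed system with Gaussian concentrations, the population error can then be reached if and only if $p=o(n\log n)$, whereas measuring each specimen once requires $p=o(n)$ (Theorem 5).

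Several of our tools are classical. The norm in the penalty and its interpretation as a design are due to Elfving [15], and the factor $d$ comes from the Kiefer–Wolfowitz theorem [16]. The lower bound uses integration by parts, as does the van Trees inequality [17]. The search is a noisy variant of relaxed greedy approximation [18], and the threshold $d^2$ parallels that of linear bandits [19].

Section 2 defines the model and Section 3 describes the algorithm. Section 4 contains the matching bounds, and Section 5 treats fixed designs. Applications appear in Section 6 and a summary in Section 7.

## 2. A PROBABILISTIC MODEL OF THE CALIBRATION EXPERIMENT

### 2.1. Notation

We write $a\cdot b$ for the dot product, $A'$ for the transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\xi$, with or without an index, is a standard Gaussian vector in $\mathbb R^p$. All constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute.

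### 2.2. Data and calibration strategies

A sample contains the analyte and $k$ interferents, with concentration vector $u=(y,u_1,\dots,u_k)\in\mathbb R^d$, where $d=k+1$. As in Reference [2], its measured spectrum is

$$x=yv_0+\sum_{i=1}^k u_iv_i+\sigma\xi=Vu+\sigma\xi \tag{1}$$

The $p\times d$ matrix $V$ is unknown, and $G=V'V$ is its Gram matrix. We write $y=c\cdot u$ and allow any $c\neq0$.

The mixtures that can be prepared form a compact convex set $D$ whose linear span is $\mathbb R^d$. This permits closure constraints. It also permits an unknown baseline, as a component with constant concentration. Future samples follow a distribution on $D$ with mean $\bar u$ and covariance $C$. The analyst knows $D$, $c$, $\bar u$, $C$ and $\sigma>0$.

A *scan* is one observation of (1), with independent noise, at a chosen $u\in D$. A *strategy* makes at most $n$ scans and outputs a predictor $\hat y=r\cdot x+r_0$. Each choice may depend on the earlier spectra and on independent randomization. The mean squared error of prediction (MSEP) is the squared mean of $\hat y-y$ plus its variance,

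$$R(r)=\|C^{1/2}(V'r-c)\|^2+\sigma^2\|r\|^2 \tag{2}$$

We denote by $\mathrm{MSEP}(V)$ its expectation over the calibration experiment, and put $R_{\rm opt}=\min_rR(r)$.

### 2.3. The net analyte mixture

Let $K=\mathrm{conv}(D\cup-D)$ be the Elfving set, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Its dual norm is $\|\ell\|_*=\max_{u\in D}|\ell\cdot u|$. With $q=p-\operatorname{rank}V$ and $\gamma=q/n$, define

$$\boxed{\ \Phi(V)=\min_{a\in\mathbb R^d}\left\{R(Va)+\sigma^4\gamma\,\|a\|_K^2\right\}\ } \tag{3}$$

For given $p$, this depends on $V$ only through $G$. We call a minimizer $a_*$ a *net analyte mixture* and put $\rho_*=\|a_*\|_K$. If $G$ and $C$ are nonsingular and $\sigma\to0$, then $Va_*\to VG^{-1}c$, which is the normalized NAS [2,20].

Dividing the spectra by $\sigma$ leaves (3) unchanged. We therefore take $\sigma=1$ from now on, except in Section 4.1.

The spectrum $Va$ can be measured directly. Since $D$ is convex, every $a$ can be written as

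$$a=\|a\|_K\big(\pi u^+-(1-\pi)u^-\big),\qquad u^\pm\in D,\quad 0\le\pi\le1$$

Scan $u^+$ and $u^-$ respectively $\lceil\pi N\rceil$ and $\lceil(1-\pi)N\rceil$ times, and take the same combination of their mean spectra. After adding artificial Gaussian noise if necessary, at most $N+1$ scans give

$$Va+\|a\|_K\,\xi/\sqrt N \tag{4}$$

As a regression vector, (4) has expected error $R(Va)+\|a\|_K^2(p+\operatorname{tr}CG)/N$. This explains the penalty in (3). There are two obstacles to attaining it: $a_*$ is unknown, and $\operatorname{tr}CG$ may be arbitrarily large.

We shall need one property of $a_*$. Put $A=VC^{1/2}$ and $h=C^{1/2}c$, so that $R(r)=\|A'r-h\|^2+\|r\|^2$. The minimizer of $R$ satisfies $r_{\rm opt}=Aw$, where $w=h-A'r_{\rm opt}$. Thus $r_{\rm opt}=Vb$ with $b=C^{1/2}w$. Since $\ell'C\ell\le\|\ell\|_*^2$ for all $\ell$, we have $\|b\|_K^2\le\|w\|^2\le R_{\rm opt}$. Moreover,

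$$R_{\rm opt}+\gamma\rho_*^2\le\Phi\le R_{\rm opt}+\gamma\|b\|_K^2$$

Choosing $a_*=b$ when $\gamma=0$, we obtain $\rho_*^2\le R_{\rm opt}$ in all cases, and hence

$$(1+\gamma)\rho_*^2\le\Phi \tag{5}$$

## 3. A SEQUENTIAL CALIBRATION ALGORITHM

A *design* is a probability measure $\nu$ on $D$, with moment matrix $M=\int uu'\,d\nu$. By the Kiefer–Wolfowitz theorem [16], the moment matrix $M_D$ of largest determinant satisfies $u'M_D^{-1}u\le d$ on $D$. The problem is invariant under linear changes of the concentration co-ordinates. In this section and in Section 4.3 we choose them so that $M_D=I$. Then $\|u\|\le\sqrt d$ on $K$.

Fix $0<\varepsilon\le1/30$ and set

$$m=\lceil\varepsilon n\rceil,\qquad \Gamma=1+p/n,\qquad H=\varepsilon\Gamma,\qquad \mu=\Gamma/\varepsilon^2$$

The algorithm starts with two small pilot experiments of the following kind. Suppose that $LL'\preceq M$ for some design. By Carathéodory's theorem we may assume that this design has at most $d^2+1$ support points. If $D$ is the convex hull of $d$ points, these $d$ points suffice, because replacing a point by a random vertex with the same mean increases $M$.

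Scan each support point $\lceil m\nu_i\rceil$ times, where $\nu_i$ is its weight. Under the hypotheses of our theorems this takes at most $2m$ scans. Least squares gives an unbiased estimate of $VL$ with independent Gaussian rows of covariance at most $I/m$. We add artificial noise to make this covariance exactly $I/m$.

The algorithm is as follows. Ties in a minimization are broken by least Euclidean norm.

1. **Pilot.** Taking $L=C^{1/2}$ and then $L=I$, obtain $\hat A=A+E$ and $\hat V=V+F$. All entries of $E$ and $F$ are independent $N(0,1/m)$.

2. **Criterion.** With $J=(I+\hat A'\hat A/\mu)^{-1/2}$, define
$$Q(z)=\|J(\hat A'z-h)\|^2+\|z\|^2$$

3. **Search.** Put $z_0=0$, $W_t=t(t+1)/2$, $\tau_t=t/W_t$ and $\lambda_t=p/n+H(34+3m\tau_t)$. For $t=1,\dots,m$, compute
$$a_t=\arg\min_a\left\{Q\big((1-\tau_t)z_{t-1}+\tau_t\hat Va\big)+\tau_t\lambda_t\|a\|_K^2\right\}$$
Let $\rho_t=\|a_t\|_K$. Measure $Va_t+\rho_t\xi_t$ by (4), using at most two scans, and set
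$$z_t=(1-\tau_t)z_{t-1}+\tau_t(Va_t+\rho_t\xi_t)$$

4. **Replication.** Let $\bar a=W_m^{-1}\sum_{t\le m}ta_t$ and $N=n-7m-1$. By (4), measure
$$\tilde z=V\bar a+\|\bar a\|_K\,\tilde\xi/\sqrt N$$

5. **Regression vector.** Let $\hat z$ minimize $Q$ on the span of $\tilde z$ and the columns of $\hat V$. Put $\hat r=r(\hat z)$, where
$$r(z)=z-\mu^{-1}\hat AJ^2(\hat A'z-h)$$

6. **Offset.** Let $\bar x$ be the mean of $m$ new scans of $\bar u$. Output $\hat y=c\cdot\bar u+\hat r\cdot(x-\bar x)$.

Every minimization is convex, and at most $n$ scans are used. Step 4 uses only two mixtures and receives at least $(1-15\varepsilon)n$ of the scans.

The search proposes each mixture from the inaccurate pilot, but updates $z_t$ with its measured spectrum. Later steps therefore correct the errors of earlier ones. The matrix $J$ caps the curvature of $Q$, which removes the dependence on $\operatorname{tr}CG$.

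## 4. ANALYSIS OF THE PREDICTION ERROR

### 4.1. Design with two components

We first solve (3) for the system of Reference [2, Section 6.3]. Let $\|v_0\|=\|v_1\|=1$, $v_0\cdot v_1=\eta\in(0,1)$ and $C=I$, with $D=[-1,1]^2$ in coded units. Writing $a=(a_0,a_1)$, the objective is

$$1-2(a_0+\eta a_1)+(1+\eta^2+\sigma^2)(a_0^2+a_1^2)+2\eta(2+\sigma^2)a_0a_1+\sigma^4\gamma\max(a_0^2,a_1^2)$$

Replacing the maximum by $a_0^2$ and solving the normal equations gives

$$\vartheta=\frac{a_1}{a_0}=\frac{\eta}{1+\sigma^2}\left(\frac{\sigma^4\gamma}{1-\eta^2}-1\right)$$

Whenever $|\vartheta|\le1$, this also minimizes the original objective. The two mixtures can then be taken as $\pm(1,\vartheta)$.

Here $1-\eta^2$ is the squared norm of the NAS. If $\sigma^4\gamma<1-\eta^2$, the interferent is varied against the analyte, to cancel their spectral overlap. Above this value it is varied with the analyte, to strengthen the signal. We now show that (3) is the optimal error in general.

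### 4.2. A lower bound for all strategies

**Theorem 1**

For every $n$, every $V$ and every strategy,

$$\mathbb E_O\,\mathrm{MSEP}(OV)\ge\Phi(V)$$

where $O$ is a uniformly distributed $p\times p$ orthogonal matrix.

The strategy may even know $G$. If its error is invariant under rotations of the spectra, the bound holds at every single $V$. This is the case for PLS, principal component regression and ridge regression on unscaled variables and a fixed design.

In the following lemma, $u^{(t)}$ is the mixture used in scan $t$ and $x^{(t)}$ is its spectrum. Adding unused scans if necessary, we assume that exactly $n$ are made.

**Lemma 1**

Let $V_\theta=V_0+\theta\ell'$, where $\theta$ is uniform on the unit sphere of a subspace $\mathcal S$ of dimension $q+1\ge2$ that is orthogonal to the columns of $V_0$. Let $r$ be the output of a strategy run on $V_\theta$, with $\mathbb E\|r\|^2<\infty$. Let $r_\perp$ be its projection on $\mathcal S\cap\theta^\perp$. Then

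$$q\,(\mathbb E\,\theta\cdot r)^2\le\mathbb E\|r_\perp\|^2\ \ \mathbb E\sum_t(\ell\cdot u^{(t)})^2 \tag{6}$$

*Proof*

Put $Y=\sum_t(\ell\cdot u^{(t)})x^{(t)}$. Given the data and the randomization, the density of $\theta$ is proportional to $e^{\theta\cdot Y}$. For fixed $r$, the tangent field $\theta\mapsto r_\perp$ on the sphere has divergence $-q\,\theta\cdot r$. The divergence theorem, applied to $r_\perp e^{\theta\cdot Y}$, therefore gives

$$q\,\mathbb E\,\theta\cdot r=\mathbb E\,r_\perp\cdot Y_\perp$$

Given $\theta$, the projection of $x^{(t)}$ on $\mathcal S\cap\theta^\perp$ is a standard Gaussian vector of dimension $q$, independent of the past. Hence $\mathbb E\|Y_\perp\|^2=q\,\mathbb E\sum_t(\ell\cdot u^{(t)})^2$. The Cauchy–Schwarz inequality gives (6). □

*Proof of Theorem 1*

If $q=0$ or $V=0$, then $\Phi=R_{\rm opt}$ and there is nothing to prove. Otherwise let $g=-\frac12\nabla R(Va_*)$, which lies in the range of $V$. Optimality in (3) means that $2V'g$ is a subgradient of $\gamma\|\cdot\|_K^2$ at $a_*$. Equality in Fenchel's inequality gives

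$$2g\cdot Va_*=\gamma\rho_*^2+\|V'g\|_*^2/\gamma \tag{7}$$

Write $g=\|g\|\theta_0$, with $\theta_0$ a unit vector in the range of $V$. Put $\ell=V'\theta_0$ and $V_0=V-\theta_0\ell'$. Let $\mathcal S$ be the orthogonal complement of the range of $V_0$, which has dimension $q+1$.

Each $V_\theta$ is the image of $V$ under an orthogonal map that takes $\theta_0$ to $\theta$. Expand its error function $R_\theta$ around $V_\theta a_*$. The quadratic term is at least $\|r-V_\theta a_*\|^2\ge\|r_\perp\|^2$, so

$$R_\theta(r)\ge R(Va_*)+2g\cdot Va_*-2\|g\|\,\theta\cdot r+\|r_\perp\|^2$$

We may assume $\mathbb E\|r\|^2<\infty$, since otherwise the expected error is infinite. Every strategy satisfies

$$\mathbb E\sum_t(\ell\cdot u^{(t)})^2\le n\|\ell\|_*^2 \tag{8}$$

Lemma 1 therefore gives $2\|g\|\,\mathbb E\,\theta\cdot r\le\mathbb E\|r_\perp\|^2+\|V'g\|_*^2/\gamma$. By (7),

$$\mathbb ER_\theta(r)\ge R(Va_*)+\gamma\rho_*^2=\Phi$$

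The same argument applies to the family $OV_\theta$ for each fixed $O$. For uniform $O$, the matrix $OV_\theta$ has the distribution of $OV$. Averaging over $O$ completes the proof. □

### 4.3. The lower bound is attained

Put $\chi=d$. If $D$ is the convex hull of $d$ points, one may instead take $\chi=\operatorname{rank}V+\log^2(3d)$.

**Theorem 2**

There is an absolute constant $\kappa$ such that, in the model of Section 2, for $0<\varepsilon\le1/30$ and $n\ge\kappa\varepsilon^{-5}d\chi$, the algorithm of Section 3 satisfies

$$\mathrm{MSEP}(V)\le(1+O(\varepsilon))\,\Phi(V)$$

In particular, when $n/d^2$ exceeds an absolute constant, one strategy satisfies $\mathrm{MSEP}(V)\le(1+O((d^2/n)^{1/5}))\Phi(V)$ for all $V$.

*Proof*

We use three standard Gaussian facts [21,22]:

- If $X$ is a standard Gaussian matrix with $d$ columns and $T$ is fixed, then $\mathbb E\|TX\|\le\|T\|_F+\|T\|\sqrt d$.
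- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- For fixed $j$, the $L^j$ norm of the length of a Gaussian vector is at most a constant times its $L^2$ norm.

*Step 1. The criterion $Q$ controls $R$.* Let $w=J^2(\hat A'z-h)$, $\Delta=\hat Aw/\mu$ and $r=r(z)=z-\Delta$. The definition of $J$ gives

$$\hat A'r-h=w,\qquad Q(z)=\|w\|^2+\|z\|^2+\mu\|\Delta\|^2$$

Consequently

$$(A'r-h,\ r)=(w,\ z)+(E'\Delta,\ -\Delta)-(E'z,\ 0)$$

For $z$ in a subspace $\mathcal L$, the triangle and Cauchy–Schwarz inequalities now yield

$$R(r(z))\le Z^2Q(z),\qquad Z=\sqrt{1+\frac{1+\|E\|^2}{\mu}}+\max_{v\in\mathcal L,\ \|v\|\le1}\|E'v\| \tag{9}$$

Suppose that $\mathcal L$ is independent of $E$, that $\dim\mathcal L\le2d+1$, and that $d\le\varepsilon^3n$. With probability at least $1-2e^{-s^2/2}$, we have $\|E\|\le(\sqrt p+\sqrt d+s)/\sqrt m$ and the maximum in (9) is at most $(3\sqrt d+s)/\sqrt m$. On this event

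$$Z-1\lesssim\varepsilon+s/\sqrt m \tag{10}$$

In particular, each fixed $L^j$ norm of $Z-1$ is $O(\varepsilon)$.

In the other direction, $Q(z)\le\|\hat A'z-h\|^2+\|z\|^2$. For deterministic $z$ this gives

$$\mathbb EQ(z)\le(1+d/m)R(z) \tag{11}$$

*Step 2. The pilot errors.* Write $Q(z)=\|Bz-f\|^2$, where $Bz=(J\hat A'z,\ z)$ and $f=(Jh,\ 0)$. The eigenvalues of $B'B$ lie in $[1,1+\mu]$, and at most $d$ of them differ from one.

Let $\Pi$ be the orthogonal projection on the span of $f$ and the columns of $BV$. Its rank is at most $2\chi$. Put $\Lambda=B'(I-\Pi)B$, so that $0\preceq\Lambda\preceq B'B$. These matrices are independent of $F$, and

$$\|B\|^2,\ \|\Lambda\|\le2\mu,\qquad\|B\|_F^2\le p+\mu d,\qquad\|\Lambda\|_F^2\le p+4\mu^2d$$

For $\kappa\ge8$ we also have

$$\|\Pi B\|_F^2\le4\mu\chi\le\varepsilon Hm/2 \tag{12}$$

For a matrix $T$ independent of $F$, define $\alpha(T)=\max_{u\in K}\|TFu\|$. With conditional probability at least $1-e^{-s^2/2}$,

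$$\alpha(T)\le\sqrt{d/m}\,\big(\|T\|_F+\|T\|(2\sqrt\chi+s)\big) \tag{13}$$

For $\chi=d$ this follows from $\alpha(T)\le\sqrt d\,\|TF\|$. For the other choice of $\chi$ it follows from a union bound over the $d$ vertices.

Next, conditionally on the pilot, any square-integrable predictable scalars $w_t$ satisfy

$$\mathbb E\Big\|F'\Lambda\sum_tw_t\xi_t\Big\|_*^2\le\kappa_0\,\chi\,\alpha(\Lambda)^2\sum_t\mathbb Ew_t^2 \tag{14}$$

with $\kappa_0$ absolute. For $\chi=d$, use $\|\cdot\|_*^2\le d\|\cdot\|^2$, orthogonality of the increments, and $\|\Lambda F\|_F^2\le\alpha(\Lambda)^2$. The last inequality holds because $\|\Lambda F\|_F^2$ is the mean of $\|\Lambda Fu\|^2$ under the design with $M_D=I$.

For the other choice of $\chi$, bound the maximum over the vertices by their $\ell_j$ norm, with $j=2\log(3d)$. Martingale differences satisfy $\mathbb E\|\sum X_t\|_j^2\le(j-1)\sum\mathbb E\|X_t\|_j^2$ for $j\ge2$ [23]. A centered Gaussian vector in $\mathbb R^d$ with co-ordinate variances at most $\alpha^2$ has $\mathbb E\|\cdot\|_j^2\le d^{2/j}j\alpha^2\le ej\alpha^2$. This proves (14).

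Put $\delta=\alpha(\Pi B)^2/H$. Integrating (13) gives

$$\mathbb E(\delta\mid E)\lesssim\frac{\mu d\chi}{mH}\lesssim\varepsilon \tag{15}$$

Now take $s^2=16\chi/\varepsilon$. Then $e^{-s^2/2}\le(\varepsilon/d)^4$ and $d+\chi+s^2\le18\varepsilon^4n/\kappa$. Outside an event of probability $3(\varepsilon/d)^4$, inequality (13) gives

$$\alpha(\Pi B)^2\lesssim\frac H\kappa,\qquad\alpha(B)^2\lesssim\frac{d\Gamma}\varepsilon\le\frac{Hm}\kappa,\qquad\chi\,\alpha(\Lambda)^2\lesssim\frac{d\chi\Gamma^2}\varepsilon\le\frac{H^2m}\kappa$$

For a sufficiently large $\kappa$, the event

$$\mathcal G=\big\{\delta\le1/8,\quad\alpha(B)^2\le Hm,\quad\kappa_0\chi\,\alpha(\Lambda)^2\le H^2m\big\}$$

thus has probability at least $1-3(\varepsilon/d)^4$.

*Step 3. The search.* Throughout this step we condition on a pilot in $\mathcal G$. Let $Q_*=Q(Va_*)$ and $\lambda=p/n+32H$, so that $\lambda_t=\lambda+2H+3Hm\tau_t$. Define

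$$\zeta_t=W_t^{-1}\sum_{i\le t}i\rho_i\xi_i,\qquad e_t=\Pi(Bz_t-f),\qquad e_t(a)=(1-\tau_t)e_{t-1}+\tau_t(BVa-f)$$

with $\zeta_0=0$. Since $z_t-\zeta_t$ lies in the range of $V$, we have $Bz_t-f=e_t+(I-\Pi)B\zeta_t$. Up to a term independent of $a$, the search objective is therefore

$$\|e_t(a)\|^2+2\tau_t\,e_t(a)\cdot\Pi BFa+2\tau_t(1-\tau_t)\,\zeta_{t-1}\cdot\Lambda Fa+\tau_t^2\|BFa\|^2+\tau_t\lambda_t\|a\|_K^2$$

Let $\beta_t=(1-\tau_t)\|F'\Lambda\zeta_{t-1}\|_*$. The two cross terms are bounded in absolute value by

$$\tau_t\big(\delta\|e_t(a)\|^2+H\|a\|_K^2\big)\qquad\text{and}\qquad\tau_t\big(\beta_t^2/H+H\|a\|_K^2\big)$$

Comparing the minimizer $a_t$ with $a_*$ gives

$$\begin{aligned}&(1-\tau_t\delta)\|e_t(a_t)\|^2+\tau_t(\lambda+3Hm\tau_t)\rho_t^2\\&\quad\le(1+\tau_t\delta)\|e_t(a_*)\|^2+\tau_t(\lambda+4H+4Hm\tau_t)\rho_*^2+2\tau_t\beta_t^2/H\end{aligned} \tag{16}$$

By convexity, $\|e_t(a_*)\|^2\le(1-\tau_t)\|e_{t-1}\|^2+\tau_tQ_*$. Also $e_t=e_t(a_t)+\tau_t\rho_t\Pi B\xi_t$, so by (12),

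$$\mathbb E\|e_t\|^2\le\mathbb E\|e_t(a_t)\|^2+\tau_t^2Hm\,\mathbb E\rho_t^2$$

Induction with (14) and (16) shows that these expectations are finite. Put $U_t=W_t\mathbb E\|e_t\|^2$, with $U_0=0$. Multiply (16) by $W_t$, and use $W_t\tau_t=t$ and $W_t(1-\tau_t)=W_{t-1}$:

$$\begin{aligned}&(1-\tau_t\delta)U_t+t(\lambda+2Hm\tau_t)\mathbb E\rho_t^2\\&\quad\le(1+\tau_t\delta)(U_{t-1}+tQ_*)+t(\lambda+4H+4Hm\tau_t)\rho_*^2+2t\,\mathbb E\beta_t^2/H\end{aligned} \tag{17}$$

By (14), $\mathbb E\beta_t^2\le H^2mW_t^{-2}\sum_{i<t}i^2\mathbb E\rho_i^2$. Since $\sum_{t>i}t/W_t^2\le1/W_i$, it follows that

$$\sum_{t\le j}2t\,\mathbb E\beta_t^2/H\le2Hm\sum_{t\le j}t\tau_t\,\mathbb E\rho_t^2$$

When (17) is summed over $t\le j\le m$, this cancels the corresponding term on the left. Using $t\tau_t\le2$, we obtain

$$U_j+\lambda\sum_{t\le j}t\,\mathbb E\rho_t^2\le\delta\sum_{t\le j}\tau_t(U_t+U_{t-1})+\frac{j(m+1)}2\Theta \tag{18}$$

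where $\Theta=(1+\delta)Q_*+(\lambda+20H)\rho_*^2$.

Let $U=\max_{1\le t\le m}U_t/t$. The first term on the right of (18) is at most $4\delta Uj$. Hence $U\le(m+1)\Theta/(2(1-4\delta))$. Put $S=W_m^{-1}\sum_{t\le m}t\,\mathbb E\rho_t^2$. Taking $j=m$ in (18) now gives

$$\mathbb E\|e_m\|^2+\lambda S\le\frac\Theta{1-4\delta} \tag{19}$$

It remains to pass from $z_m$ to $\tilde z$. Since $BV\bar a-f=e_m-\Pi B\zeta_m$,

$$Q(V\bar a)\le(1+\varepsilon)\big(\|e_m\|^2+\|\Pi B\zeta_m\|^2/\varepsilon\big)$$

By (12), $\mathbb E\|\Pi B\zeta_m\|^2\le(2/m)\|\Pi B\|_F^2S\le\varepsilon HS$. The replication noise adds $\mathbb E\|\bar a\|_K^2\|B\|_F^2/N$ to the mean of $Q$. Here $\mathbb E\|\bar a\|_K^2\le S$ by convexity, and $\|B\|_F^2/N\le p/n+31H$. Thus (19) yields

$$\mathbb E\{Q(\tilde z)\mid E,F\}\le(1+\varepsilon)(1+10\delta)\big(Q_*+(p/n+52H)\rho_*^2\big)\quad\text{on }\mathcal G \tag{20}$$

*Step 4. Conclusion.* We have $p/n\le\gamma+H$, and (5) gives $\Gamma\rho_*^2\le2\Phi$. The variable $Q_*$ depends only on $E$. Therefore (11), (15) and (20) imply

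$$\mathbb E\{1_{\mathcal G}\,Q(\tilde z)\}\le(1+O(\varepsilon))\Phi$$

Let $\mathcal L$ be spanned by $\tilde\xi$ and the columns of $V$ and $F$. This space contains $\hat z$. It is independent of $E$, because $\tilde\xi$ is standard Gaussian conditionally on the pilot and the search. By (9),

$$R(\hat r)\le Z^2\min\{Q(\tilde z),\,Q(\hat Va_*)\}$$

Apply (10) with $s^2=16\chi/\varepsilon$. Outside an event of probability at most $5(\varepsilon/d)^4$, both $\mathcal G$ and $Z\le1+O(\varepsilon)$ hold. This part of the probability space contributes at most $(1+O(\varepsilon))\Phi$ to $\mathbb ER(\hat r)$.

On the exceptional event we use $Q(\hat Va_*)\le2Q_*+2\|BFa_*\|^2$. Given $E$, the vector $BFa_*$ is Gaussian, with mean squared length at most

$$(p+\mu d)\,d\rho_*^2/m\lesssim d\Phi/\varepsilon$$

Gaussian moment comparison and Hölder's inequality show that $Z^2Q(\hat Va_*)$ has $L^2$ norm $O(d\Phi/\varepsilon)$. By Cauchy–Schwarz, the exceptional event contributes $O(\varepsilon\Phi)$.

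Finally, the estimated offset adds $\mathbb E\|\hat r\|^2/m\le\mathbb ER(\hat r)/m$ to the error. □

### 4.4. The number of scans

In the absence of noise, $d$ scans suffice for calibration [2]. With noise, finding the optimal mixtures can require of the order of $d^2$.

**Theorem 3**

Let $D=[0,1]^d$, let $y$ be the first co-ordinate, and let future concentrations be uniform on $D$. For $d\le n\le d^2$ there is a $p$ such that every strategy satisfies

$$\sup_V\frac{\mathrm{MSEP}(V)}{\Phi(V)}\gtrsim\left(\frac{d^2}n\right)^{1/3}$$

*Proof*

Put $\omega=(d^2/n)^{1/3}\in[1,d^{1/3}]$. By Theorem 1 we may assume that $d$ is large. Let $q=\lceil\omega^2n\rceil$ and $p=q+1$. Take

$$V=\theta\ell',\qquad\ell=(\sqrt\omega,\ \omega\psi/d)$$

where $\theta$ is uniform on the unit sphere and $\psi$ is an independent standard Gaussian vector in $\mathbb R^{d-1}$.

Let $w_t$ be the interferent part of $u^{(t)}$. Given $\theta$ and the history before scan $t$, the vector $\psi$ is Gaussian, with some mean $\hat\psi_t$ and covariance

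$$P_t=\Big(I+(\omega/d)^2\sum_{i<t}w_iw_i'\Big)^{-1}$$

Hence $\mathbb E\|\hat\psi_t\|^2=\mathbb E\operatorname{tr}(I-P_t)\le\omega^2n/d$. It follows that $\mathbb E(\psi\cdot w_t)^2\le\omega^2n+d$, and so $\mathbb E(\ell\cdot u^{(t)})^2\le6\omega$.

We may assume $\mathbb ER(r)<\infty$. Put $X=\sqrt\omega\,\mathbb E\,\theta\cdot r$. Lemma 1, applied conditionally on $\psi$ and followed by Cauchy–Schwarz, gives $\mathbb E\|r_\perp\|^2\ge X^2/6$. Since $C=I/12$,

$$\mathbb ER(r)\ge\frac{(X-1)^2}{12}+\frac{X^2}6\ge\frac1{18}$$

To bound $\Phi$, let $u\in D$ have $y=0$ and $u_i=1_{\{\psi_i>0\}}$. By Chebyshev's inequality, $\ell\cdot u\ge\omega/4$ with probability $1-O(1/d)$. On this event the choice $a=u/(\sqrt\omega\,\ell\cdot u)$ gives

$$\Phi\le\frac{\omega\|\psi\|^2}{12d^2}+\frac1\omega+\frac{32}\omega$$

In all cases $\Phi\le R(0)=1/12$. Thus $\mathbb E\Phi\lesssim1/\omega$. The supremum of the ratio is at least the ratio of the two expectations. □

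## 5. DESIGNS FIXED IN ADVANCE

Assume $p>d$. Suppose that the mixtures are chosen, possibly at random, before any spectrum is seen. Let $M=n^{-1}\mathbb E\sum_tu^{(t)}u^{(t)\prime}$ and define

$$\|a\|_M^2=\sup_\ell\,(2\ell\cdot a-\ell'M\ell),\qquad\Phi_M(V)=\min_a\{R(Va)+\gamma\|a\|_M^2\}$$

Thus $\|a\|_M^2=a'M^+a$ on the range of $M$, where $M^+$ is the pseudoinverse, and it is infinite elsewhere.

**Theorem 4**

(a) Every strategy with such a design satisfies $\mathbb E_O\,\mathrm{MSEP}(OV)\ge\Phi_M(V)$.

(b) Let the design be deterministic, $0<\varepsilon\le1/30$ and $\min(n,p)\ge\varepsilon^{-3}d^2$. With $3\lceil\varepsilon n\rceil$ further scans, also fixed in advance, one strategy has $\mathrm{MSEP}(V)\le(1+O(\varepsilon))\Phi_M(V)$ for all $V$.

(c) The D-optimal design satisfies $\Phi_{M_D}\le d\,\Phi$. If $C$ is nonsingular, then for every $n$ and every region $D$,

$$\lim_{p\to\infty}\ \inf_M\ \sup_V\frac{\Phi_M(V)}{\Phi(V)}=d$$

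*Proof*

(a) Repeat the proof of Theorem 1 with $\|\cdot\|_M$ in place of $\|\cdot\|_K$. Both (7) and (8) hold with $\|\ell\|_*^2$ replaced by $\ell'M\ell$.

(b) Use the extra scans for $\hat A$ and the offset. Let $\hat z$ minimize $Q$ on

$$\mathcal L=\Big\{\sum_t(\ell\cdot u^{(t)})x^{(t)}:\ \ell\in\mathbb R^d\Big\}$$

and output $r(\hat z)$. This space has dimension at most $d$ and is independent of $E$. If $a$ attains $\Phi_M$, the choice $\ell=M^+a/n$ gives an element $z=Va+\|a\|_M\xi/\sqrt n$ of $\mathcal L$. By (11),

$$\mathbb EQ(z)\le(1+d/m)R(Va)+\frac{p+\mu d}n\|a\|_M^2\le(1+O(\varepsilon))\Phi_M$$

The $L^2$ norm of $Q(z)$ is $O(\Phi_M)$ by Gaussian moment comparison, and that of $Z^2-1$ is $O(\varepsilon)$. Now apply (9) and Cauchy–Schwarz. The offset costs a factor $1+1/m$, as before.

(c) The upper bound follows from $\|a\|_{M_D}^2\le d\|a\|_K^2$. For the lower bound, take any sequence of designs with $p\to\infty$. Pass to a subsequence on which their moment matrices converge, with limit $M_0$.

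Fix a positive definite $G_0$, put $b_0=G_0^{-1}c$, and choose $V$ with Gram matrix $\gamma^{3/4}G_0$. Rescaling $a$ gives

$$\sqrt\gamma\,\Phi_M=\min_a\left\{\sqrt\gamma\,\|C^{1/2}(G_0a-c)\|^2+\gamma^{-1/4}a'G_0a+\|a\|_M^2\right\}$$

and similarly for $\Phi$. Minimizers with bounded objective converge to $b_0$, and $\|a\|_M^2$ is jointly lower semicontinuous in $(a,M)$. Using $a=b_0$ for the upper estimate, we obtain

$$\sqrt\gamma\,\Phi\to\|b_0\|_K^2,\qquad\liminf\sqrt\gamma\,\Phi_M\ge\|b_0\|_{M_0}^2 \tag{21}$$

Some $u\in D$ has $\|u\|_{M_0}^2\ge d$. Indeed, if $M_0$ is nonsingular, the mean of this quantity under its design is $d$. Otherwise it is infinite for some $u\in D$.

By lower semicontinuity and the symmetry of $K$, for any $d_1<d$ there is $b_0\in K$ with $c\cdot b_0>0$ and $\|b_0\|_{M_0}^2>d_1$. The matrix

$$G_0=\frac{cc'}{c\cdot b_0}+I-\frac{b_0b_0'}{\|b_0\|^2}$$

is positive definite and satisfies $G_0b_0=c$. By (21), the lower limit of $\Phi_M/\Phi$ exceeds $d_1$. □

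Theorem 2 is uniform in $p$. The sequential algorithm therefore realizes this factor $d$, up to $1+O(\varepsilon)$, with no prior knowledge of the spectra.

## 6. EXAMPLES

### 6.1. A chain of interferents

Reference [2, Section 6.2] describes an interferent that overlaps the analyte only through a second interferent. Consider a chain of $d$ such components. Let $G_0$ be tridiagonal, with 2 on the diagonal and 1 beside it, and take $D=[-1,1]^d$ and $C=I$. Then

$$(G_0^{-1}c)_j=(-1)^j\,\frac{d-j}{d+1},\qquad j=0,\dots,d-1$$

In the limit used in (21), the optimal mixtures move successive components in opposite directions. An orthogonal two-level design has $M=I$, and the same argument gives

$$\frac{\Phi_M}\Phi\to\frac{\|G_0^{-1}c\|_2^2}{\|G_0^{-1}c\|_\infty^2}=\frac{(d+1)(2d+1)}{6d}$$

A loss of order $d$ thus occurs even when each spectrum overlaps only its neighbors.

### 6.2. Components with closure

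If the concentrations are nonnegative and sum to one, then $\|a\|_K=\|a\|_1$, and (3) is a lasso-type problem. The two mixtures are the normalized positive and negative parts of $a_*$. With $g$ as in (7), component $j$ is absent from both whenever $|v_j\cdot g|<\gamma\|a_*\|_1$.

The components need not be pure substances. They may be any $d$ stock materials with known analyte contents $c_j$ and otherwise unknown composition. We use this observation next.

### 6.3. Natural specimens with unknown interferents

In the usual setting of PLS, only the analyte is assayed. Suppose that the analyst receives $n$ independent specimens with concentrations $u^{(i)}\sim N(0,C)$, where $C$ is nonsingular, and that future samples have the same distribution. The analyst knows only $\sigma$ and the reference values $y_i$, and may make $n$ scans of these specimens or of their blends. Define

$$\varphi(t)=\min_a\{R(Va)+t\,a'C^{-1}a\}$$

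If every specimen is scanned once, the proof of Theorem 4(a) gives the lower bound $\varphi(q/n)$ for every affine calibration method.

**Theorem 5**

Let $d$, $c$, $C$ and $G$ be fixed. If $n\to\infty$ and $p/(2n\log n)\to t<\infty$, then

$$\inf_{\rm strategies}\ \sup_{V:\,V'V=G}\mathrm{MSEP}(V)\to\varphi(t)$$

The limit is attained without knowledge of $d$, $C$ or $G$.

*Proof*

Let $K_j=\mathrm{conv}\{\pm u^{(i)}:i\le j\}$. For each $\ell$, almost surely

$$\frac{\max_{i\le j}|\ell\cdot u^{(i)}|}{\sqrt{2\log j}}\to\sqrt{\ell'C\ell}$$

Convergence of support functions on a countable dense set implies uniform convergence on the sphere. Hence, almost surely and uniformly in $a\ne0$,

$$\frac{2\log j\ \|a\|_{K_j}^2}{a'C^{-1}a}\to1 \tag{22}$$

For the lower bound, reveal all concentrations and apply Theorem 1 conditionally, with $K=K_n$. Its proof does not require future samples to lie in $D$. By (22) and bounded convergence, the expectation of the resulting bound tends to $\varphi(t)$.

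For the upper bound, use the first $n_0=\lfloor n/\log^8n\rfloor$ specimens as the stock materials of Section 6.2. Take the uniform distribution on them as the target population. Their matrix of spectra has rank at most $d$. For large $n$, Theorem 2 therefore applies with $n_0$ components, $\chi\le d+\log^2(3n_0)$ and $\varepsilon=1/\log n$.

The resulting value $\Phi_0$ is (3) with $K_{n_0}$ and the sample covariance in place of $K$ and $C$. By (22), $\Phi_0\to\varphi(t)$ almost surely.

Let $\Sigma$ and $\hat\Sigma$ be the population and sample second-moment matrices of $(1,u)$. Let $\Omega\ge1$ be the largest eigenvalue of $\hat\Sigma^{-1}\Sigma$. For any affine predictor, the true error is at most $\Omega$ times its error on the sample population.

Now $\Omega\to1$ almost surely. Its fixed moments are bounded for large $n$, as are those of the Gaussian sample mean and the inverse sample covariance. Also $\Phi_0$ is at most the sample variance of $y$. Uniform integrability gives $\mathbb E\,\Omega\Phi_0\to\varphi(t)$. □

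If $r_{\rm opt}\ne0$, then $\varphi(t)=R_{\rm opt}$ only at $t=0$, and the lower bounds increase with $p$. The population error is therefore attainable exactly when $p=o(n\log n)$. With one scan per specimen, $p=o(n)$ is necessary.

## 7. SUMMARY

We have determined the smallest error of an affine calibration under Beer's law with white Gaussian noise, up to a factor that tends to one when $n\gg d^2$. It is given by (3), for any number of wavelengths and any Gram matrix of the pure spectra. An optimal strategy uses a small part of its budget to locate the net analyte mixture, and the rest to measure its spectrum on two samples. A design fixed in advance can lose a factor equal to the number of components.

The results have several limits. Optimality refers to the worst case over rotations, so prior knowledge that the spectra are smooth or sparse is not exploited. The cost is the number of scans, and mixtures and reference values are taken to be exact. The bounds concern the total MSEP, and do not resolve its small excess over $R_{\rm opt}$ when $p\ll n$. Finally, the constants in Theorem 2 are large, and we do not claim that the exponent $1/5$ is optimal.

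## REFERENCES

1. Martens H, Næs T. *Multivariate Calibration*. Wiley: Chichester, 1989.
2. Nadler B, Coifman RR. Partial least squares, Beer's law and the net analyte signal: statistical modeling and analysis. *J. Chemometrics* 2005; **19**: 45–54.
3. Nadler B, Coifman RR. The prediction error in CLS and PLS: the importance of feature selection prior to multivariate calibration. *J. Chemometrics* 2005; **19**: 107–118.
4. Chun H, Keleş S. Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *J. R. Statist. Soc. B* 2010; **72**: 3–25.
5. Cook RD, Forzani L. Partial least squares prediction in high-dimensional regression. *Ann. Statist.* 2019; **47**: 884–908.
6. Bing X, Bunea F, Strimas-Mackey S, Wegkamp M. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.
7. Dang H, Patil P, Rinaldo A. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
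8. Lecoiu R, Mukherjee D, Sur P. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
9. Lu T, Goodhill GJ, Hu H. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
10. Kennard RW, Stone LA. Computer aided design of experiments. *Technometrics* 1969; **11**: 137–148.
11. Lorber A, Kowalski BR. The effect of interferences and calibration design on accuracy: implications for sensor and sample selection. *J. Chemometrics* 1988; **2**: 67–79.
12. Ott RL, Myers RH. Optimal experimental designs for estimating the independent variable in regression. *Technometrics* 1968; **10**: 811–823.
13. Chernoff H. Locally optimal designs for estimating parameters. *Ann. Math. Statist.* 1953; **24**: 586–602.
14. Wagenmaker A, Simchowitz M, Jamieson K. Task-optimal exploration in linear dynamical systems. arXiv:2102.05214.
15. Elfving G. Optimum allocation in linear regression theory. *Ann. Math. Statist.* 1952; **23**: 255–262.
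16. Kiefer J, Wolfowitz J. The equivalence of two extremum problems. *Can. J. Math.* 1960; **12**: 363–366.
17. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1995; **1**: 59–79.
18. Jones LK. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 1992; **20**: 608–613.
19. Shamir O. On the complexity of bandit linear optimization. *Proc. 28th Conference on Learning Theory*, 2015.
20. Lorber A. Error propagation and figures of merit for quantification by solving matrix equations. *Anal. Chem.* 1986; **58**: 1167–1172.
21. Gordon Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 1985; **50**: 265–289.
22. Ledoux M, Talagrand M. *Probability in Banach Spaces*. Springer: Berlin, 1991.
23. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 1994; **22**: 1679–1706.
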